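# How small must the gain be when the Rate Control Protocol (RCP) uses queue feedback at more than one link?

Claude

*Autonomous unpublished manuscript*

**Abstract.** RCP adjusts rates using two forms of feedback: rate mismatch and queue size. In its proportionally fair fluid model, the queue term only halves the known bound on the gain for local stability. We ask what it costs globally when there are several bottlenecks. We fix a network with heterogeneous delays in which every link carries some single-link traffic. The target utilization is $\rho\ge 1/2$, the equilibrium queue is $p^*$, and the mean queue is capped at $B\ge 1/(1-\rho)$. If there are at least two links and every two links share a route, we prove that the largest gain (at most 1) up to which all solutions converge is of order
$$(1-\rho)^2+(p^*/B)^{2/3},$$
with constants depending only on the network. A small multiple of this gain suffices on every topology. On one link, or without queue feedback, a constant gain suffices. The gap arises because a link that recovers from an overload can overload its neighbor. For a symmetric two-link network with a common delay, and a range of gains and caps, we exhibit an open set of initial conditions from which the links overload each other forever.

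## 1 Introduction

The gain of a congestion control algorithm is usually chosen by linearizing a delayed fluid model. This guards against small disturbances, but the arrival or departure of flows can move a network far from equilibrium. It therefore matters how much smaller the gain must be for global stability.

In RCP, each router advertises a rate, which it updates with gain $a$ from its rate mismatch and its queue size. Kelly, Raina and Voice [6] introduced a proportionally fair variant in which the mean queue is a function of the load. The queue term has a weight $b$, of order $(1-\rho)^2$ at target utilization $\rho$. They obtained local stability for $a<\pi/4$ with the queue term, and for $a<\pi/2$ without it.

Non-linear studies of this model have concentrated on one link. Abuthahir, Raina and Voice [2] showed that queue feedback makes the Hopf bifurcation sub-critical at high utilization, and [1] treats two delays. Both papers leave multiple bottlenecks for future work. The closest earlier result is due to Voice, Abuthahir and Raina [8]. Their sufficient conditions for global stability on one link are $a<1/2$ without the queue term, and a bound of order $\sqrt b$ with it. Instabilities that depend on topology have been found in other models, namely the original RCP [4] and TCP-like control of networks of queues [3].

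We ask whether the queue terms of *different* links can excite one another at gains far below the Hopf point. Throughout, every link carries single-link traffic, $\rho\ge1/2$, and the mean queue is capped at $B\ge1/(1-\rho)$. Let $a_*\le 1$ be the largest gain up to which all solutions converge. If there are at least two links and every two links share a route, we prove that
$$a_*\asymp b+(bB^2)^{-1/3},\tag{1}$$
with constants depending only on the network. The lower bound holds for every topology. On one link, $a_*$ is bounded below independently of $b$ and $B$. Thus a gain of order $\sqrt b$ is needlessly small on one link and, for small $b$ and large $B$, too large on two.

The mechanism is as follows. An overload lasts for about one delay, during which the link cuts its rate by a fraction $A\approx\min\{1,abB\}$. Its neighbors take up the released capacity. As the link recovers, their utilizations rise at speed $aA$. A neighbor's queue term can resist this only when its spare capacity is of order $b/A$. If $aA\gg b/A$, the load crosses this margin before the feedback returns, and the neighbor is overloaded in turn. Solving $aA^2\approx b$ suggests (1).

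Our proofs use the dual Lyapunov function of Kelly, Maulloo and Tan [5], successive bounds on upper limits as in [8], and a shooting argument of Ważewski type [10].

Section 2 describes the model. Section 3 gives conditions for global stability. Section 4 shows that, in the uncapped model, a single multi-link route is enough to force $a=O(b)$. Section 5 constructs sustained oscillations and completes the proof of (1). Section 6 concludes.

## 2 Model Description

A network has finitely many links $j$, with capacities $C_j$, and finitely many routes $r$. Each route uses a non-empty set of links, and several routes may use the same set. We assume that **each link has a local route**, meaning a route that uses no other link. The forward and return delays satisfy $T_{rj}\ge0$, $T_{jr}>0$ and $T_{rj}+T_{jr}=T_r$. The model of [2, 6] is
$$\dot R_j(t)=\frac{aR_j(t)}{C_j\overline T_j(t)}\big(C_j-y_j(t)-bC_jp_j(t)\big),\tag{2}$$
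where
$$y_j(t)=\sum_{r\ni j}x_r(t-T_{rj}),\qquad x_r(t)=\Big(\sum_{k\in r}R_k(t-T_{kr})^{-1}\Big)^{-1}.$$
Here $\overline T_j(t)$ is the average of $T_r$ over $r\ni j$, weighted by $x_r(t)$. Link $j$ is *overloaded* if $y_j\ge C_j$. The mean queue is
$$p_j=\min\Big\{\frac{y_j}{2(C_j-y_j)},\,B\Big\}\ \text{ if } y_j<C_j,\qquad p_j=B\ \text{ otherwise}.\tag{3}$$

Let $h>0$ and $H$ be the smallest and largest of the delays $T_{rj}+T_{kr}$, for $j,k\in r$. Unless stated otherwise, $B$ is finite. By the method of steps, each positive continuous history on $[-H,0]$ then gives a unique solution for all time, which depends continuously on the history. The case $B=\infty$ is the model of [2], in which a solution ends when a load reaches capacity.

Write $\varepsilon=1-\rho$. We assume that
$$0<a\le1,\qquad 0<\varepsilon\le\tfrac12,\qquad b=2\varepsilon^2/\rho,\qquad B\ge1/\varepsilon .$$
Then $2\varepsilon^2\le b\le4\varepsilon^2$. At equilibrium every link has utilization $\rho$ and queue $p^*=\rho/(2\varepsilon)$. A *quiet start* is a constant history in which no utilization exceeds $\rho$.

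The letters $c$ and $K$ denote positive constants that depend only on the routes, capacities and delays, and may change from line to line. A hypothesis such as $a\le c$ means that there is such a constant for which the conclusion holds. We write $X\asymp Y$ for $cY\le X\le KY$, and $\|\cdot\|$ for the maximum norm.

Put $\mu_j=1/R_j$ and
$$D_\rho(\mu)=\rho\sum_jC_j\mu_j-\sum_r\log\sum_{j\in r}\mu_j .$$
The local routes make $D_\rho$ strongly convex on compact boxes in the open positive orthant, and ensure that it has a minimizer there. This is the unique equilibrium $R^*$, which is proportional to $\rho$.

We work with $u_j=\log(R_j^*/R_j)$ and the *headroom* $v_j=1-y_j/C_j$. Then (2) becomes
$$\dot u_j=\kappa_jF_j,\qquad \kappa_j=a/\overline T_j\asymp a,\qquad F_j=f(v_j)=bp_j-v_j.\tag{4}$$
The function $f$ is decreasing, $f(\varepsilon)=0$, and
$$|f(v)|\ge|v-\varepsilon|\ \text{ for all } v,\qquad |f(v)|\le9|v-\varepsilon|\ \text{ for } v\ge\varepsilon/2.\tag{5}$$
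Also $f(v)\ge-v$ always, $f(v)\ge bB$ for $v\le0$, and
$$f(v)\le \frac b{2v}\ \text{ for } v>0,\qquad f(v)\ge\min\Big\{\frac b{4v},bB\Big\}-v\ \text{ for } 0<v\le\tfrac12 .\tag{6}$$

Differentiating the load gives
$$\dot v_j(t)=\sum_{r\ni j}\sum_{k\in r}w_{jrk}(t)\,\dot u_k(t-T_{rj}-T_{kr}),\qquad w_{jrk}(t)=\frac{x_r(t-T_{rj})^2}{C_jR_k(t-T_{rj}-T_{kr})}.\tag{7}$$
This holds for $t>H$, and for almost every $t$ if the history is constant. The weights are positive. They are at most $K$ when the rates are at most $K$, and are $\asymp1$ when $\|u\|\le K$.

Let $V(u)$ be the headroom vector produced by a constant history $u$. Then $V(0)=\varepsilon\mathbf 1$ and $\partial D_\rho/\partial\mu_j=C_j(V_j-\varepsilon)$. On $\|u\|\le K$, the map $V$ is therefore bi-Lipschitz, uniformly in $\rho$. Moreover $\partial V_j/\partial u_k\asymp1$ there whenever $j$ and $k$ share a route. Finally, if $\|u\|\le K$ on $[t-H,t]$, then
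$$\|v(t)-V(u(t))\|\le K\max_{t-H\le s\le t}\|u(s)-u(t)\|.\tag{8}$$

## 3 Global stability analysis

We begin with two estimates that apply both with and without queue feedback. Of the properties of $f$, they use only (5) and its sign.

**Lemma 1.** *Suppose that $\|u(t)\|\le K$ and $\|v(t)-V(u(t))\|\le\theta\le1/8$ on $[t_1,t_2]$, where $t_1\ge0$. Then, on this interval,*
$$\|u(t)\|\le K\big(e^{-ca(t-t_1)}\|u(t_1)\|+\theta\big).$$

*Proof.* Let $E=D_{\rho-2\theta}(\mu)-\min D_{\rho-2\theta}$ and $\zeta_j=V_j(u)-\varepsilon-2\theta$. The minimum is attained at $u^\theta=\mathbf 1\log(\rho/(\rho-2\theta))$, so $\|u^\theta\|\le K\theta$. Strong convexity gives $E\asymp\|u-u^\theta\|^2\asymp\|\zeta\|^2$. Also
$$\dot E=\sum_jC_j\mu_j\kappa_j\,\zeta_jF_j .$$
Put $d_j=v_j-\varepsilon$, so that $d_j-3\theta\le\zeta_j\le d_j-\theta$. By (5):

- if $d_j\le0$, then $\zeta_jF_j\le-d_j^2$;
- if $d_j\ge6\theta$, then $\zeta_jF_j\le-d_j^2/2$;
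- otherwise $|\zeta_jF_j|\le K\theta^2$.

Hence $\dot E\le-caE+Ka\theta^2$, and the claim follows. ∎

For a solution defined for all time, let $\Phi$, $\Delta$, $\Delta^+$ and $\bar p$ be the upper limits, as $t\to\infty$, of
$$\max_j|F_j|,\qquad \max_j|v_j-\varepsilon|,\qquad\max_j(v_j-\varepsilon)^+,\qquad\max_jp_j,$$
respectively.

**Lemma 2.** *There are network constants $K_0$ and $c_0$ with the following properties. Every solution eventually has $R_j\le K_0$ for all $j$, so $\Delta\le K$. From a quiet start, $R_j\le K_0$ at all times. If $a\Phi\le c_0$, then*
$$\limsup_{t\to\infty}\|u(t)\|+\Delta\le Ka\Phi .$$

*Proof.* We have $\dot R_j/R_j\le K$. With this $K$, set $K_0=e^{KH+1}\max_jC_j$. If $t\ge H$ and $R_j(t)\ge K_0$, then $R_j\ge C_j$ on $[t-H,t]$. The local route then overloads $j$, so $F_j(t)\ge\varepsilon$ and $R_j$ decreases at a fixed exponential rate. This proves the eventual bound. A quiet start has $R_j\le C_j$, so it obeys the bound on $[0,H]$, and hence always.

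If $a\Phi\le1$, then eventually $|\dot u_j|\le K$. If $R_j(t)\le c$ at such a time, then $y_j(t)\le\sum_{r\ni j}R_j(t-T_r)\le C_j/4$, so $F_j(t)\le-1/4$. Thus eventually $R_j\ge c$, and $\|u\|\le K$. By (8), Lemma 1 applies at late times with any $\theta$ slightly larger than $Ka\Phi$, provided $c_0$ is small. ∎

### 3.1 Without queue feedback

As in [2], we delete the queue term and replace $C_j$ by $\rho C_j$ in (2). Then $f(v)=(\varepsilon-v)/\rho$, so $\Phi\le2\Delta\le K$. For $a\le c$, Lemma 2 gives $\Phi\le Ka\Phi$, hence $\Phi=0$ and $u\to0$. We have shown:

**Result 1.** *Without queue feedback, every solution converges to the equilibrium if $a\le c$.*

This is a small-gain statement of a familiar kind (compare [7]). We record it because its constant does not depend on $\rho$.

### 3.2 With queue feedback

Now $F_j$ can be very large and positive, although it is still bounded below. A headroom can therefore rise quickly, but it falls slowly. If it is small now, it was also small one delay ago, and a correction is already arriving.

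**Lemma 3.** *There are network constants $K_1\ge8$ and $c_1$ with the following property. Let*
$$A\ge\varepsilon,\qquad aA^2\le c_1b,\qquad bB\ge K_1A,\qquad \eta=b/(K_1A).$$
*Let $t>2H$, and suppose that $R_k\le K_0$ and $F_k\ge-A$ on $[t-2H,t]$ for all $k$. If $v_j(t)\le\eta$, then $\dot v_j(t)\ge aA$.*

*Proof.* By (7), $\dot v_j\ge-KaA$ on $[t-H,t]$. If $c_1$ is small in terms of $K_1$, it follows that $v_j\le2\eta\le\varepsilon$ there. By (6), $F_j\ge(K_1/8-1)A$ on this interval.

Since $y_j(t)\ge C_j/2$, some route $r\ni j$ has $x_r(t-T_{rj})\ge c$, and so $w_{jrj}(t)\ge c$. Now (7) gives
$$\dot v_j(t)\ge aA\big(c(K_1/8-1)-K\big).$$
Choose $K_1$ large, and then $c_1$ small. ∎

**Result 2.** *Let $a\le c$ and $B<\infty$. Every solution either converges to the equilibrium or satisfies*
$$\Delta^+\ge c\sqrt{b/a}\qquad\text{and}\qquad\bar p\ge c/\sqrt{a^3b}.\tag{9}$$
*Moreover:*

(i) *On every network, all solutions converge if $a\le c\big(b+(bB^2)^{-1/3}\big)$.*

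(ii) *On a single link, all solutions converge if $a\le c$.*

(iii) *If instead $B=\infty$ and $a\le cb$, then on every network each solution with a quiet start stays below capacity and converges.*

*Proof.* By (4) and (5),
$$\Phi\le b\bar p+9\Delta.\tag{10}$$
Suppose that $a(\Delta^+)^2\le c_1b/100$, and put $A=\max\{10\Delta^+,\varepsilon\}$. Then $aA^2\le c_1b$, and eventually $F_k\ge-A$ for all $k$. If $bB\ge K_1A$, Lemma 3 shows that eventually all $v_j\ge\eta$, so $b\bar p\le K_1A$. If $bB<K_1A$, the same bound is trivial.

Hence $\Phi\le K(\Delta+\varepsilon)\le K$. Lemma 2 gives $\Delta\le Ka(\Delta+\varepsilon)$, so $\Delta<\varepsilon/2$. Then (5) gives $\Phi\le9\Delta\le Ka\Phi$. Thus $\Phi=0$ and the solution converges. This proves the first inequality in (9).

For the second, it is enough to show that $ab\bar p\ge c\Delta^+$. If $a\Phi>c_0$, then (10) gives $ab\bar p\ge c_0/2$, while $\Delta^+\le1$. Otherwise Lemma 2 and (10) give $\Delta\le K(ab\bar p+a\Delta)$, so $ab\bar p\ge c\Delta$.

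(i) Since $\Delta^+\le1$ and $\bar p\le B$, (9) requires both $a\ge cb$ and $a^3bB^2\ge c$. Also $b+(bB^2)^{-1/3}\le2$, so the hypothesis ensures that $a$ is small.

(ii) Choose $t_0\ge0$ after which $R\le K_0$. By (7), $\dot v(s)\ge-Ka\max_{[s-H,s]}v^+$ for $s>t_0+H$. Take a large $t$ with $v(t)\le\varepsilon$, and set
$$G=\max_{t_0\le s\le t}2^{(s-t)/H}v^+(s).$$
Integrating back from $t$ gives $v(s)\le\varepsilon+KaG\,2^{(t-s)/H}$ for $s\ge t_0+H$. Earlier times contribute at most $\varepsilon$ to $G$, because $v\le1$ and $t$ is large. Thus $G\le\varepsilon+KaG$, so $G\le2\varepsilon$.

It follows that $F\ge-8\varepsilon$ on $[t-2H,t]$. Using Lemma 3 as before, with $A=8\varepsilon$, we get $b\bar p\le8K_1\varepsilon$. So $\bar p\le K/\sqrt b$, which excludes (9) for small $a$.

(iii) Solve the equation with the finite cap $B'=K_1/b$, and take $A=1$ and $\eta=b/K_1$. Since $\dot v_j\ge-Ka$, we have $v_j\ge\varepsilon-Ka>\eta$ on $[0,2H]$. Lemma 3 keeps $v_j>\eta$ afterwards. Then $p_j<B'$ at all times, so the solution also solves the uncapped model. It converges by (i). ∎

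## 4 Overload analysis

Lemma 3 requires $aA^2\lesssim b$. We now show that if $aA^2\gg b$, a neighbor can push a link to capacity before its feedback takes effect. Below, $K_\gamma$ depends on $\gamma$ and the network.

**Lemma 4.** *For each $\gamma\in(0,1)$ there is $N=N(\gamma)$ such that the following holds when $a\le1/N$, $0<A\le1/2$ and $aA^2\ge Nb$.*

*Let $t_1\ge2H$. Suppose that $\|u\|\le A$ and all $v_i\ge\varepsilon$ on $[t_1-2H,t_1]$, and that $\min_iv_i(t_1)\le2\varepsilon$. Call link $l$ slack if $v_l(t_1)\ge\gamma A$. Suppose that every non-slack link shares a route with a slack link.*

*Then there are a non-slack link $i$ and a time $t_2\in[t_1,\,t_1+K_\gamma\varepsilon/(aA)]$ such that:*

- *$v_k>0$ and $|F_k|\le KA$ on $[t_1,t_2]$ for all $k$;*
- *link $i$ is overloaded on $[t_2+K_\gamma b/(aA^2),\,t_2+h]$, an interval of length at least $h/2$.*

*If $B=\infty$, some load reaches capacity by time $t_2+h/2$.*

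*Proof.* The hypotheses give $\varepsilon/A\le1/N$. Let $\eta=Lb/A$, where $L=L(\gamma)\ge1$ is chosen below. For large $N$ we have $\eta<\varepsilon<\gamma A/4$. Let $t_2\le\infty$ be the first time after $t_1$ at which some headroom equals $\eta$.

By (6), $F_k\le A/(2L)$ on $[t_1-H,t_2]$. While $\|u\|\le2A$, we also have $F_k\ge-KA$. Put $t_3=\min\{t_2,\,t_1+c_2\gamma/a\}$, with $c_2$ a small network constant. By (4) and (7), on $[t_1,t_3]$ we have $\|u\|\le2A$, and $v_l\ge\gamma A/2$ for every slack $l$. The last bound also holds on $[t_1-H,t_1]$, where $v$ is non-increasing. So $F_l\le-\gamma A/4$ on $[t_1-H,t_3]$.

For $t\in[t_1,t_3+h]$, all delayed times in (7) lie in $[t_1-H,t_3]$. Choosing $L$ large, we obtain for every non-slack link $i$
$$\dot v_i(t)\le-c\gamma aA+KaA/L\le-\tfrac12c\gamma aA.\tag{11}$$
Some non-slack link starts with headroom at most $2\varepsilon$, and its headroom is still positive at $t_3$. Hence $t_3-t_1\le K\varepsilon/(\gamma aA)$. For large $N$ this is less than $c_2\gamma/a$, so $t_3=t_2$.

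A link with headroom $\eta$ at $t_2$ is not slack. By (11) it reaches capacity within time $K_\gamma b/(aA^2)\le K_\gamma/N\le h/2$, and stays overloaded until $t_2+h$. The argument uses $u$ only up to time $t_2$, so it also covers $B=\infty$. ∎

**Result 3.** *Suppose that some route uses at least two links, that $B=\infty$, and that $Kb\le a\le c$. Then there is a quiet start with $\|u\|\le K\sqrt{b/a}$ from which a load reaches capacity in finite time.*

*Proof.* Let $j$ lie on a multi-link route. Take a small network constant $\gamma$, and set $A=\sqrt{N(\gamma)b/a}$. Under the hypotheses, $A$, $\varepsilon/A$ and $aA/\varepsilon$ are as small as we wish.

By the inverse function theorem, there is $u$ with $\|u\|\le K\gamma A\le A/2$ such that $V_j(u)=2\varepsilon$ and $V_k(u)=2\gamma A$ for $k\ne j$. Start from this constant history. While $\|u\|\le A$ and all $v_k\ge\varepsilon$, the coordinates of $u$ and $v$ are non-increasing and fall at rate at most $KaA$. On $[0,2H]$ they therefore fall by less than $\varepsilon$. Lemma 4 applies at $t_1=2H$, with every link except $j$ slack. ∎

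Thus the order $b$ in Result 2(iii) is sharp, as $b\to0$, on every network that has a multi-link route.

## 5 Oscillation analysis

One overload does not rule out convergence when $B$ is finite. We now show that the links can keep disturbing one another forever.

### 5.1 Networks in which every two links share a route

This class contains the connected two-link networks, and the linear networks that have an end-to-end route. Capacities and delays are arbitrary.

**Result 4.** *Suppose that there are at least two links and that every two links share a route. Let $B\le\infty$ and*
$$K\big(b+(bB^2)^{-1/3}\big)\le a\le c .$$
*Then some solution with a quiet start exists for all time, satisfies $\|u(t)\|\le K\sqrt{b/a}$, and does not converge. It satisfies (9), so its utilizations deviate from $\rho$ by order $\sqrt{b/a}$ at arbitrarily late times.*

*Proof.* First let $B<\infty$. We choose a small network constant $\sigma$, then a large one $N$, and set $A=\sqrt{Nb/a}$. Within the proof, $c$ and $K$ depend on neither. The symbol $o(\cdot)$ refers to the limit in which $a$, $b/a$ and $1/(a^3bB^2)$ tend to zero. In this limit,
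$$A=o(1),\qquad\varepsilon=o(A),\qquad aA=o(\varepsilon),\qquad A=o(abB).$$

For $0\le\lambda\le A/2$, consider the solution with $u(t)=\lambda e_1$ for $t\le0$. This is a quiet start, with all $v_i\ge\varepsilon+c\lambda$ for $t\le 0$. Call the solution *confined* if
$$-\sigma A\le u_j(t)\le A\qquad\text{for all $j$ and all } t\ge0.$$
We will show that a confined solution never touches the boundary of this box. Every confined solution has the following properties, where "bounded" means bounded by a network constant.

**(a)** We have $\dot u_j,\dot v_j\ge-KaA$, by $F_j\ge-v_j\ge-KA$ and (7). So over a bounded time, $u_j$ and $v_j$ fall by at most $o(\varepsilon)$.

**(b)** On a bounded initial interval, $u=\lambda e_1+o(\varepsilon)$. Indeed, (a) gives $v_j\ge\varepsilon/2$ there, so $F_j\le5\varepsilon$.

**(c)** No link is overloaded throughout an interval of length $h/2$, since $u_j$ would rise by $c\,abB>2A$. With (a), this gives $v_j\ge-\varepsilon$ at all times.

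**(d)** For all links $i,k$ and bounded $t-s\ge0$,
$$v_i(t+H)\ge v_i(s)+c\int_s^t(\dot u_k)^+-o(\varepsilon).$$
To see this, integrate (7) over $[s,t+H]$. Keep the positive part of one term whose route contains both $i$ and $k$, and bound all negative parts by (a). The constant $c$ does not depend on the bound on $t-s$.

**(e)** Let $c'$ be a network constant. If $t\ge0$ and $v_k(t)\ge c'A$, then $u_k(t)\ge(c\,c'^2-\sigma)A$. Indeed, by (a) and (5), $F_k\le-c'A/4$ for a further time $cc'/a$. During this time $u_k$ falls by at least $c\,c'^2A$, yet it stays at or above $-\sigma A$.

*Case 1: the upper boundary.* Suppose that $u_j(t_0)=A$. Let $n$ be a large network constant, fixed below. By (b), $t_0>(n+1)H$. Since $u_j$ has a maximum at $t_0$, we have $v_j(t_0)=\varepsilon$.

By (a), $u\ge u(t_0-H)-o(\varepsilon)$ coordinatewise on $[t_0-H,t_0]$. Headroom increases with each delayed coordinate, so
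$$\varepsilon\ge V_j(u(t_0-H))-o(\varepsilon)\ge\varepsilon+c\max_ku_k^+(t_0-H)-K\sigma A-o(\varepsilon).$$
Hence $u_k(t_0-H)\le K\sigma A$ for every $k$. For small $\sigma$, $u_j$ therefore rises by at least $A/2$ on $[t_0-H,t_0]$. By (c) and (d), all $v_i(t_0+H)\ge cA$. By (e), again for small $\sigma$, we get $u_i(t_0+H)>u_i(t_0-H)$ for every $i$.

So every link has $v_i<\varepsilon$ somewhere in $[t_0-H,t_0+H]$. By (a),
$$v_i\le2\varepsilon\quad\text{on }[t_0-nH,\,t_0-H]\text{ for all } i.\tag{12}$$
Let $t_3<t_0+H$ be the first time after $t_0-H$ at which some headroom equals $3\varepsilon$. That headroom has risen by at least $\varepsilon$ within time $2H$. By (7), there are a link $k$ and a time $t_4\in[t_0-2H,t_3]$ with $F_k(t_4)\ge c\varepsilon/a$. By (6), $v_k(t_4)\le Ka\varepsilon$.

All $F_i\ge-3\varepsilon$ on $[t_0-nH,t_3]$. So Lemma 3 applies on $[t_0-(n-2)H,\,t_4]$, with $3\varepsilon$ in place of $A$ and with $\eta\asymp\varepsilon$. On this interval $v_k$ increases whenever it is at most $\eta$. Since $v_k(t_4)<\eta$, we have $v_k\le v_k(t_4)$ throughout, and so $F_k\ge c\varepsilon/a$ throughout. Now (c) and (d) give
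$$v_k(t_0-H)\ge-\varepsilon+c(n-4)\varepsilon-o(\varepsilon).$$
For large $n$ this contradicts (12).

*Case 2: the lower boundary.* Suppose that $u_j(t_0)=-\sigma A$. Again $v_j(t_0)=\varepsilon$. Let $t_1$ be the last time in $[0,t_0]$ such that all $v_i\ge\varepsilon$ on $[t_1-2H,t_1]$. Time $0$ qualifies, so $t_1$ exists. Whether or not $t_1=t_0$, we have $\min_iv_i(t_1)=\varepsilon$. We claim that
$$\|u(t_1)\|\ge c\sigma A.\tag{13}$$

If $t_0-t_1\le3H$, this follows from (a). Otherwise, take any $t\in[t_1,t_0-3H]$. By the choice of $t_1$, some headroom is below $\varepsilon$ somewhere in $[t+H,t+3H]$. Then (c) and (d) give $\int_{t-H}^t(\dot u_k)^+\le K\varepsilon$ for every $k$. By (a) and (8), Lemma 1 applies on $[t_1,t_0-3H]$ with $\theta=K\varepsilon$. Therefore
$$\sigma A-o(\varepsilon)\le\|u(t_0-3H)\|\le K\big(\|u(t_1)\|+\varepsilon\big),$$
which proves (13).

If $t_1<2H$, then (b) and (13) would give $\lambda\ge c\sigma A$. By (a), all headrooms at $t_1$ would then exceed $\varepsilon$, which is false. Hence $t_1\ge2H$.

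On $[t_1-H,t_1]$, $u$ is non-increasing, so $v(t_1)=V(u(t_1))+o(\varepsilon)$ by (a) and (8). Since $V$ is bi-Lipschitz and all $v_i(t_1)\ge\varepsilon$, (13) yields a link $l$ with $v_l(t_1)\ge\gamma A$, where $\gamma=c\sigma$. Every other link shares a route with $l$. We now fix $N=N(\gamma)$. Lemma 4 gives an overload of length $h/2$, contradicting (c).

*Shooting.* The set of $\lambda$ whose solutions are confined is closed and contains $0$. It does not contain $A/2$, because $v_2(0)\ge cA$ and $u_2(0)=0$ would contradict (e) for small $\sigma$. Let $\lambda^*<A/2$ be its largest element. By Cases 1 and 2, the corresponding solution stays in the interior of the box.

The equilibrium is stable. To check this, let $\delta$ be small compared with $\varepsilon$, and suppose that $\|u\|\le\delta$ on $[t-2H,t]$, where $t\ge2H$. As long as $\|u\|\le K'\delta$ afterwards, (5) and (8) allow $\theta=KK'a\delta$ in Lemma 1. This gives $\|u\|\le K\delta+KK'a\delta<K'\delta$, for a suitable network constant $K'$ and small $a$. So the bound persists.

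If the solution for $\lambda^*$ converged, stability and continuous dependence would make all nearby solutions confined. This contradicts the maximality of $\lambda^*$. So it does not converge, and Result 2 gives (9).

*The uncapped model.* Fix $a$ and $b$, and apply the above with $B$ finite and large. Suppose that the cap is active at link $j$ at time $t$. Then $v_j(t)\le1/(2B)$. By (a), $t\ge h$ and
$$v_j(t-s)\le1/(2B)+KaAs\qquad(0\le s\le h).$$
By (6), this forces a lower bound on $u_j(t)-u_j(t-h)$ that diverges logarithmically as $B\to\infty$. For large $B$ this contradicts confinement. The cap is then never active, so the solution stays below capacity and solves the model with $B=\infty$. ∎

For finite $B$, define $a_*$ precisely as the supremum of those $\alpha\le1$ such that all solutions converge for every gain $a\le\alpha$. Put $S=b+(bB^2)^{-1/3}$. Result 2(i) gives $a_*\ge cS$. Result 4 gives $a_*\le KS$ when $KS\le c$. Otherwise $a_*\le1\le(K/c)S$. To summarize:

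**Result 5.** *If there are at least two links and every two links share a route, then*
$$a_*\asymp b+(bB^2)^{-1/3}\asymp(1-\rho)^2+(p^*/B)^{2/3}.$$

### 5.2 An example with robust oscillations

The solution in Result 4 is found by shooting and may be unstable. In the following example, oscillation persists under all small changes of the initial history. The use of a return map for nearly discontinuous feedback is in the spirit of Walther [9].

Take two links of unit capacity. Each has $n_1\ge1$ local routes, and $n_2\ge1$ routes use both. All forward delays are $0$ and all return delays are $1$.

**Result 6.** *In this network, suppose that $a\le c$, $abB\le c$ and $a^3bB^2\ge K$. From a non-empty open set of histories, the two links are overloaded alternately forever. Successive overloads are a time of order $1/a$ apart, and the utilizations swing by order $abB$.*

*Proof.* Put $q=abB$. Let $o(\cdot)$ refer to the limit in which $a$, $q$ and $b/(aq^2)=1/(a^3bB^2)$ tend to zero. Then $\varepsilon=o(q)$. We have $v(t)=V(u(t-1))$ and
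$$V(u)=\varepsilon\mathbf 1+Mu+O(\|u\|^2),\qquad M=m_0\begin{pmatrix}1&m\\m&1\end{pmatrix},\qquad m=\frac{n_2}{4n_1+n_2},\quad m_0\asymp1 .$$
For $0\le s<1$, define
$$Z(s)=\frac{1+m+(1-m)s}{(1-m)(1-s)},\qquad g(s)=(1-s)\,Z(s)^{-(1-m)/(2m)} .$$
The function $g$ is positive and decreasing, and $g(0)<1$. Fix $s_+\in(g(0),1)$ and $s_-\in(0,g(s_+))$. Then $g([0,s_+])\subset(s_-,s_+)$.

Say that link 1 *arrives with parameter $s$* at time $t_1\ge2$ if $\|u\|\le2q$ and $v_1,v_2\ge\varepsilon$ on $[t_1-2,t_1]$, and
$$v_1(t_1)=\varepsilon,\qquad u_2(t_1)-u_1(t_1)=sq.$$
Define arrival of link 2 symmetrically. Suppose that link 1 arrives with $s\in[s_-,s_+]$. Then $(Mu(t_1))_1=o(q)$, so
$$u(t_1)=\frac{sq}{1+m}(-m,1)+o(q),\qquad v_2(t_1)\ge cq .$$

*The overload.* Apply Lemma 4 with $A=2q$. It gives a time $t_2=t_1+o(1/a)$ such that $u$ changes by $o(q)$ on $[t_1,t_2]$, and link 1 is overloaded on $[t_2+o(1),t_2+1]$.

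On $[t_2,t_2+3]$, as long as $\|u\|\le6q$, the coordinates of $u$ and $v$ fall at rate at most $Kaq$. Hence $v_2\ge cq$ and $v_1\ge-Kaq$. These bounds give $\dot u_2=O(aq)$ and $\dot u_1\le q+o(q)$, so $\|u\|\le6q$ persists.

During the overload $\dot u_1\ge q$. By (7), $\dot v_1\ge cq$ on $[t_2+1+o(1),\,t_2+2]$. Therefore $v_1\ge\varepsilon$ and $\dot u_1=O(aq)$ on $[t_2+1+o(1),\,t_2+3]$. It follows that
$$u=\frac{sq}{1+m}(-m,1)+qe_1+o(q)\qquad\text{on }[t_2+2,t_2+3].\tag{14}$$

*The recovery.* While both headrooms are at least $\varepsilon$, we have $0\le bp_j\le\varepsilon$. So $\dot u=-a(Mu+o(q))$ as long as $\|u\|\le Kq$. Put $\tau=am_0(t-t_2-3)$. By Gronwall's inequality, for bounded $\tau$ and until the next arrival, $u/q$ is within $o(1)$ of the linear solution $z$ given by
$$z_1-z_2=(1-s)e^{-(1-m)\tau},\qquad z_1+z_2=\Big(1+s\frac{1-m}{1+m}\Big)e^{-(1+m)\tau}.$$
Here $(Mz)_1$ stays positive, while $(Mz)_2$ crosses zero transversally when $e^{2m\tau}=Z(s)$. At that time $z_1-z_2=g(s)$ and $\|z\|<1$. Thus link 2 arrives after a time of order $1/a$, with parameter $g(s)+o(1)\in[s_-,s_+]$. All errors are uniform in $s$, so by symmetry the cycle repeats forever.

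Finally, every history with $\|u-qe_1\|<aq$ on $[-1,0]$ has the form (14) with $s=0$. By the recovery step, it enters the cycle. ∎

## 6 Conclusions

For one link, queue feedback changes the gain allowed by global stability by at most a constant factor, if gains above 1 are disregarded. For two or more links that pairwise share routes, it reduces this gain to order $(1-\rho)^2+(p^*/B)^{2/3}$, while the equilibrium remains locally stable. This supports the recommendation of [2] to remove the queue term, for a reason that a single-link analysis cannot detect.

There is also a milder remedy. The cap $B$ can be imposed on the feedback signal instead of by the buffer. By Result 2(i), clipping the signal at $B=1/(1-\rho)$ restores a gain bound that does not depend on $\rho$.

Our constants depend on the network and have not been evaluated. The model treats the mean queue as an instantaneous function of the load, so packet-level experiments would be needed to measure the effect in practice. When some pairs of links share no route, we have proved the lower bound in (1) and, given a multi-link route, the sharp order for overload in the uncapped model. Whether the upper bound in (1) holds on every network with a multi-link route remains open.
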